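\documentclass[a4paper,UKenglish]{lipics-v2021}
\hideLIPIcs
\nolinenumbers

\newcommand{\re}[1]{\xrightarrow{#1}}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\renewcommand{\mp}{\mathrm{mp}}
\DeclareMathOperator{\summ}{sum}
\DeclareMathOperator{\val}{val}

\title{Optimal positional strategies for mean-payoff games on infinite graphs of finite degree}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\titlerunning{Optimal positional strategies on infinite graphs}
\authorrunning{Claude}
\Copyright{Claude}

\begin{document}

\maketitle

\subparagraph*{Context}
On a finite graph, both players of a mean-payoff game have optimal positional strategies~\cite{EM79,GKK88}.
Ohlmann~\cite{Ohl23} showed that part of this theorem survives on every infinite graph.
Write $\mp$ for the $\limsup$ of the average weights: with integer weights, Eve, the minimizer, is positional for the objective $\mp<0$.
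He also gave graphs of degree~2 on which the non-strict and $\liminf$ variants require memory.
Later work has changed the objective~\cite{OS26,COV24} or allowed richer strategies~\cite{BIPTV24}.
We vary the graph instead, and ask on which infinite graphs the whole theorem holds, for both players and with exact optimality.

We know of no earlier characterisation; the closest results are the following.
Bose et al.~\cite{BIPTV24} prove that on graphs of finite degree, a step counter suffices for the maximizer's objective $\mp\geq 0$.
Their theorem does not cover the minimizer's objective $\mp\leq0$.
For time-varying problems with one player, Schochetman and Smith~\cite{SS98} obtain optimal solutions under a reachability assumption.

\subparagraph*{Results}
Throughout, graphs are directed, have finite out-degree, and have no sinks or parallel edges.
A graph is \emph{rooted} if all its vertices are reachable from one vertex, the root.
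Cycles are simple, a \emph{ray} is an infinite simple path, and disjoint means vertex-disjoint.
Two rays are \emph{equivalent} if they have a common suffix.
A \emph{game on} $D$ is a subgraph of $D$ with real weights on its edges, whose vertices are shared between Eve and Adam.
It is \emph{positionally determined} if each player has a positional strategy which is optimal from every vertex.

When weights are unrestricted, very little can be gained over finite graphs.

\begin{theorem}\label{thm:all}
Let $D$ be a rooted graph.
All games on $D$ are positionally determined if and only if $D$ has finitely many cycles and finitely many rays up to equivalence.
\end{theorem}

Our main result is that bounded weights allow for much more.
Call a graph \emph{balanced} if for each vertex $v$ there is a constant $B$ such that any two simple paths from $v$ with the same endpoint have lengths within a factor $B$.
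Finite graphs are balanced.
So are \emph{layered} graphs, whose vertices are split into layers $0,1,\dots$ with every edge leading to the next layer.

\begin{theorem}\label{thm:bounded}
Let $D$ be a rooted balanced graph.
All games on $D$ with bounded weights are positionally determined if and only if $D$ has finitely many cycles and no infinite family of pairwise disjoint rays.
\end{theorem}

Negating the weights and exchanging the players gives the same statements for $\liminf$.
Under the conditions of either theorem, all four threshold objectives of~\cite{Ohl23} are therefore positional for both players.

For example, consider a game with finitely many states, whose edges, owners and uniformly bounded weights change arbitrarily with time.
This is a game on a layered graph with layers of bounded size.
By Theorem~\ref{thm:bounded}, both players have optimal strategies depending only on the state and the time, with no reachability assumption.
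It is even enough that the layers are finite and their sizes do not tend to infinity.

Finally, the bound on the weights cannot be relaxed to any bound tending to infinity, and balance cannot be dropped.

\begin{theorem}\label{thm:sharp}
There are rooted acyclic games of out-degree $2$, of each of the following kinds, in which Eve can ensure $\mp\leq0$ from the root but cannot do so with finite memory.
\begin{description}
\item[(a)] The graph is layered with at most $4$ vertices per layer, and the weights leaving layer $n$ are integers of absolute value at most $b(n)$, for any given $b:\N\to\N$ tending to infinity.
\item[(b)] The graph has no two disjoint rays, and the weights are in $\{-1,0,1\}$.
\end{description}
\end{theorem}

\subparagraph*{Values and strategies}
A play with weights $w_0w_1\dots$ has payoff
\[
\mp=\limsup_n\frac1n\sum_{i<n}w_i\in[-\infty,+\infty],
\]
which does not depend on finite prefixes.
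The value $\val(v)$ is the infimum, over Eve's strategies from $v$, of the supremum of $\mp$ over consistent plays.
Since degrees are finite, $\val(v)$ is the least value of a successor if $v$ belongs to Eve, and the greatest otherwise.
A strategy is optimal from $v$ if it ensures $\mp\leq\val(v)$ (for Eve) or $\mp\geq\val(v)$ (for Adam).
A finite-memory strategy has finitely many states, updates its state on each edge, and moves according to its state and the current vertex.

We write $|\pi|$ and $\summ(\pi)$ for the length and total weight of a finite path, and $G[v]$ for the part of $G$ reachable from $v$.
A \emph{subgame} is the restriction of a game to a non-empty set of vertices which induces no sink.

\subparagraph*{Three obstructions}
The next three lemmas prove the ``only if'' directions of Theorems~\ref{thm:all} and~\ref{thm:bounded}.
In each of them, $D$ is any rooted graph and Eve controls all vertices.
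The first generalises the familiar examples with better and better cycles, as in~\cite[Figure~1]{Ohl23}.

\begin{lemma}\label{lem:cycles}
If $D$ has infinitely many cycles, then in some game on $D$ with weights in $(0,1]$, Eve has no optimal positional strategy.
\end{lemma}

\begin{proof}
We assign weights in stages $k=1,2,\dots$, finitely many at each stage.
Suppose that $N$ edges have a weight before stage $k$.
Take $m_k\geq k(N+1)$ so large that they all belong to the finite set $F_k$ of edges lying on paths of length $m_k$ from the root.
Give weight $1$ to the other edges of $F_k$.
Only finitely many cycles of length at most $k|F_k|$ use an edge of $F_k$, so some cycle has at most a fraction $1/k$ of its edges in $F_k$.
Give weight $1/k$ to its remaining edges.

This cycle has average at most $2/k$, so the root has value $0$.
A positional strategy from the root produces either a ray or a play that ends by repeating a cycle.
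In the second case $\mp>0$.
In the first, the initial $m_k$ edges are distinct elements of $F_k$, so their average is at least $1-1/k$, and $\mp=1$.
\end{proof}

\begin{lemma}\label{lem:comb}
If $D$ has infinitely many pairwise disjoint rays, then in some game on $D$ with weights in $(0,1]$, Eve has no optimal strategy.
\end{lemma}

\begin{proof}
Let $R_1,R_2,\dots$ be the rays.
We grow a tree from the root, which before step $k$ consists of suffixes of $R_1,\dots,R_{k-1}$ and finitely many other vertices.
At step $k$, take a suffix of $R_k$ disjoint from the tree, add a shortest path from the tree to this suffix, and continue along $R_k$.

The resulting tree has infinitely many infinite branches.
By always moving to a child lying on infinitely many of them, we get a ray from which other rays split off at infinitely many vertices.
Keep this ray, with weights $1$, and one ray splitting off at each such vertex, the $k$-th with weights $1/k$.
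The root has value $0$, and every play has $\mp>0$.
\end{proof}

\begin{lemma}\label{lem:necklace}
If $D$ has infinitely many pairwise inequivalent rays, then in some game on $D$, Eve has no optimal positional strategy.
\end{lemma}

\begin{proof}
We may assume that Lemmas~\ref{lem:cycles} and~\ref{lem:comb} do not apply.
Then two of the rays share infinitely many vertices, since otherwise suitable suffixes would be pairwise disjoint.
Remove prefixes so that these two start at the same vertex and avoid all cycles of $D$.
They now visit their common vertices in the same order.
Between consecutive common vertices they either use the same edge, or form a \emph{bead}: two internally disjoint paths.
There are infinitely many beads.
In each, choose a side of length at least $2$ and call it the \emph{detour}.
The game is played on the union of the two rays.

Cut it into rounds $i=1,2,\dots$, where round $i$ has $i$ beads, numbered $i,i-1,\dots,1$ in order of appearance.
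Let $L_i$ be the greatest length of a path ending at the end of round $i$, and put
\[
\gamma_i=L_{i+1}+\sum_{m<i}m\gamma_m,\qquad \Gamma_i=\sum_{m<i}\gamma_m.
\]
For $j\geq0$, let $P_j$ be the play which takes exactly the detours numbered at most $j$.
For $1\leq j\leq i$, let $\tau_{i,j}$ be the length of the prefix of $P_j$ ending with the first edge of detour $j$ in round $i$.
Give this edge weight
\[
c_{i,j}=j\Gamma_i-(1-1/j)\tau_{i,j},
\]
and the next one weight $-c_{i,j}-\gamma_i$.
All other weights are $0$.

We have $\mp(P_0)=0$.
For $j\geq1$, there is a constant $\kappa$ such that $P_j$ enters each round $i>j$ with sum $\kappa-j\Gamma_i$.
Its sum at time $\tau_{i,j}$ is thus $\kappa-(1-1/j)\tau_{i,j}$.
At earlier times in the round the sum is at most $\kappa-\gamma_{i-1}$, and at later times at most $\kappa-\gamma_i$.
Both bounds are at most $\kappa-L_i$, so $\mp(P_j)=-1+1/j$.

Now take any play from the first vertex.
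Suppose that it takes $r_i$ detours in round $i$, the first of which has number $j_i$ (with $j_i=0$ if $r_i=0$); thus $r_i\leq j_i$.
If $j_i>r_{i-1}$, then after the first edge of this detour the sum is at least
\[
\sum_{m<i}(j_i-r_m)\gamma_m-L_i\ \geq\ \gamma_{i-1}-\sum_{m<i-1}m\gamma_m-L_i\ =\ 0.
\]
If this happens infinitely often then $\mp\geq0$.
Otherwise $r_i\leq j_i\leq r_{i-1}$ for large $i$, so $r_i$ and $j_i$ are eventually equal to the same constant $j$, and the play is equivalent to $P_j$.
Hence the value is $-1$, and no play attains it.
\end{proof}

\subparagraph*{Reduction to acyclic games}
An \emph{$x$-dominion} for Eve is a non-empty set $H$ of vertices, together with a positional strategy under which all plays from $H$ stay in $H$ and have $\mp\leq x$.
For Adam, we require $\mp\geq x$ instead.
The next lemma uses the standard technique of exhausting a game by dominions.

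\begin{lemma}\label{lem:reduction}
Let $G$ be a game with finitely many cycles and no infinite family of disjoint rays.
Assume that for every value $x$ occurring in $G$, every rooted acyclic subgame satisfies:
\begin{quote}
$(*)$ if all its values are $\leq x$ then Eve has an $x$-dominion in it, and if all its values are $\geq x$ then Adam has one.
\end{quote}
Then $G$ is positionally determined.
\end{lemma}

\begin{proof}
We first extend $(*)$ to an arbitrary subgame $G'$.
It suffices to prove it for some $G'[v]$.
Choose $v$ so that $G'[v]$ has as few cycles as possible.
If it has none, we are done.
Otherwise, let $z$ lie on one of them.
By minimality every vertex of $G'[v]$ reaches $z$, so $G'[z]$ is strongly connected.
It is then a union of cycles, hence finite, and $(*)$ follows from positional determinacy of finite games~\cite{EM79,GKK88}.

The vertices of $G$ with a given value induce a subgame, which contains a cycle or a ray.
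So $G$ has finitely many values.

By Zorn's lemma, take a maximal set $X$ equipped with a positional strategy of Eve which stays in $X$ and is optimal from every vertex of $X$ (such pairs being ordered by extension).
Suppose that some vertex is outside $X$.
Let $x$ be the least value outside $X$, and $Y$ the set of vertices outside $X$ with value $x$.
By maximality, no vertex of Eve in $Y$ has a successor of value $x$ in $X$, and no vertex of Adam in $Y$ has all its successors in $X$.
Thus $Y$ induces a subgame, which Adam can leave only towards $X$, and Eve only towards values $>x$.

Since there are finitely many values, a strategy from $Y$ which is close enough to optimal never visits a value $>x$.
Hence all values in the subgame are $\leq x$, and Eve has an $x$-dominion in it.
Adding this dominion to $X$ contradicts maximality.

For Adam, exchange the roles and let $x$ be the greatest value outside $X$.
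Now Eve can leave $Y$ only towards $X$, and Adam only towards values $<x$.
We must check that all values in the subgame are $\geq x$.
Suppose that from some vertex Eve ensures $\mp\leq y<x$ in the subgame.
We may take $y$ above all values of $G$ which are smaller than $x$.
She then also ensures $\mp\leq y$ in $G$, by changing strategy if Adam leaves $Y$; this is a contradiction.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{thm:all}]
Assume that $D$ has finitely many cycles and finitely many classes of rays.
Then it has no infinite family of disjoint rays, and since each class is countable, it has countably many rays.
Consider an acyclic subgame of a game on $D$.
If every vertex could reach a vertex with two successors, there would be uncountably many rays.
So the part reachable from some vertex $u$ is a single ray.
It is a $\val(u)$-dominion for both players, which gives $(*)$.
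\end{proof}

\subparagraph*{Bounded weights}
We now complete the proof of Theorem~\ref{thm:bounded} by establishing $(*)$.
Fix a rooted, acyclic, balanced game with bounded weights and no infinite family of disjoint rays.
By shifting and scaling, assume that $x=0$ and that weights lie in $[-1,1]$.

The \emph{height} $h(v)$ is the greatest length of a path from the root to $v$.
By balance it is finite, and $h(v_n)=O(n)$ along every play $v_0v_1\dots$
Heights increase strictly along edges, and finitely many vertices have a given height.
For $n\geq1$, let $E_n$ be the finite set of vertices of height $\geq n$ which have a predecessor of height $<n$.

The first half of the next proof is a case of Halin's theorem on disjoint rays~\cite{Hal65}, in its directed form~\cite{Zut98}; we include it for completeness.

\begin{lemma}\label{lem:cuts}
There is $p$ such that for each $n\geq1$, some set $C_n$ of at most $p$ vertices, all of height $\geq n$, meets every play starting at height $<n$.
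\end{lemma}

\begin{proof}
Call a set of vertices \emph{linked} if pairwise disjoint rays start from its elements.
By K\H{o}nig's lemma, a finite set is linked if and only if, for every $N$, it can be joined by disjoint paths to $Z_N=\{v\mid h(v)\geq N\}$.
In a finite digraph, the sets that can be joined by disjoint paths to a fixed set are the independent sets of a matroid~\cite{Per68}.
Apply this to the vertices of height $<N$ and their successors, and let $N$ grow.
It follows that if $X,Y$ are finite and linked and $|Y|>|X|$, then $X\cup\{y\}$ is linked for some $y\in Y\setminus X$.
Arbitrarily large linked sets would thus give an infinite increasing chain of linked sets, whose union is linked by compactness.
So their size is bounded by some $p$.

For large $N$, there are then no $p+1$ disjoint paths from $E_n$ to $Z_N$.
By Menger's theorem, at most $p$ vertices meet all paths from $E_n$ to $Z_N$.
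Those of height $\geq n$ form the required set.
\end{proof}

The main step concerns Eve.
She has better and better strategies, but changing from one to the next may be costly.
The cuts $C_n$ describe each strategy by points of a compact subset of $\R^p$, and between strategies with nearby points the change is almost free.

\begin{lemma}\label{lem:eve}
If all values are $\leq0$, then Eve has a $0$-dominion.
\end{lemma}

\begin{proof}
Let $f:H\to\R$, where $H$ is a non-empty set of vertices.
An edge $v\re w v'$ with $v\in H$ is \emph{safe} for $f$ if $v'\in H$ and $f(v)+w\leq f(v')$.
Call $f$ a \emph{potential} if in $H$, each vertex of Eve has a safe edge and each vertex of Adam has only safe edges.

A strategy $\sigma$ from a vertex $u$ gives a function $f_\sigma$ on the vertices it can reach: $f_\sigma(v)$ is the greatest sum among the finitely many consistent paths from $u$ to $v$.
Extending a path which attains this maximum by one edge shows that $f_\sigma$ is a potential.
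Note that $f_\sigma(u)=0$.

Our first claim is a variant of~\cite[Claim~3]{Ohl23}.

\begin{claim}\label{cl:slope}
For each $k\geq1$, Eve has a strategy $\sigma_k$ from some vertex $z_k$ such that all consistent finite paths $\pi$ satisfy $\summ(\pi)\leq|\pi|/k$.
\end{claim}

\begin{claimproof}
Take a strategy ensuring $\mp<1/k$.
If the claim fails, each consistent path can be extended consistently by some $\pi$ with $\summ(\pi)>|\pi|/k$.
Such a $\pi$ is non-empty, so iterating yields a consistent play with $\mp\geq1/k$.
\end{claimproof}

Write $f_k=f_{\sigma_k}$, and let $H_k$ be its domain.
On $H_k$ we have $-h\leq f_k\leq h/k$, and this remains true if we pass to a subsequence and renumber.

\begin{claim}\label{cl:switch}
After passing to a subsequence of the $f_k$, for each $k$ there are infinitely many $n$ such that every $c\in C_n\cap H_k$ satisfies
\[
c\in H_{k+1}\qquad\text{and}\qquad f_k(c)\leq f_{k+1}(c)+2^{-k}h(c).
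\]
\end{claim}

\begin{claimproof}
List each $C_n$ as a $p$-tuple, with repetitions if needed.
Define $y_{k,n}\in[-1,3]^p$ by replacing each entry $c$ with $f_k(c)/h(c)\in[-1,1]$ if $c\in H_k$, and with $3$ otherwise.
By diagonal extraction, there is an infinite set of indices $n$ along which, for every $k$, $y_{k,n}$ converges to some $y_k$.
Pass to a subsequence in $k$ such that $\|y_k-y_{k+1}\|_\infty<2^{-k}$.
For all large $n$ in this set, $\|y_{k,n}-y_{k+1,n}\|_\infty<2^{-k}$, which gives both conclusions.
\end{claimproof}

Choose $n_k$ as in Claim~\ref{cl:switch}, with $n_1>h(z_1)$ and $n_{k+1}>M_k$, where $M_k$ is the greatest height in $C_{n_k}$.
Define a strategy $\sigma$ from $z_1$ in phases.
In phase $k$, Eve takes safe edges for $f_k$ until the play reaches a vertex $c_k\in C_{n_k}$.
This happens by Lemma~\ref{lem:cuts}, and $c_k\in H_{k+1}$ by Claim~\ref{cl:switch}, so phase $k+1$ can start from $c_k$.

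Let $\pi$ be a consistent path ending at $v$ during phase $k$.
Summing the inequalities for safe edges gives
\[
\summ(\pi)\ \leq\ f_k(v)+\sum_{i<k}\big(f_i(c_i)-f_{i+1}(c_i)\big)\ \leq\ \frac{h(v)}k+\sum_{i\geq1}2^{-i}\min\big(M_i,h(v)\big).
\]
Since $h(v)\leq M_k$, the phase $k$ tends to infinity with $h(v)$, uniformly in $\pi$.
The last sum is $o(h(v))$ by dominated convergence.
Therefore $f_\sigma(v)\leq o(h(v))$ as $h(v)\to\infty$.

Finally, fix one safe edge for $f_\sigma$ at each vertex of Eve in its domain.
A play $v_0v_1\dots$ from this domain, consistent with these positional choices, stays in the domain.
Its first $n$ weights sum to at most
\[
f_\sigma(v_n)-f_\sigma(v_0)\leq o(h(v_n))=o(n),
\]
so it has $\mp\leq0$.
\end{proof}

Adam's side does not use the cuts.
It adapts the argument by ``bubbles'' of~\cite[Section~5]{BIPTV24}.

\begin{lemma}\label{lem:adam}
If all values are $\geq0$, then the set of all vertices is a $0$-dominion for Adam.
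\end{lemma}

\begin{proof}
We choose $1=n_1<n_2<\dots$ inductively, together with Adam's moves at heights in $[n_k,n_{k+1})$.
Fix $k$.
For each $N$, let $g_N(v)=0$ if $h(v)\geq N$, and otherwise
\[
g_N(v)=\max\Big(0,\ \operatorname*{opt}_{v\re w v'}\big(w+\tfrac1k+g_N(v')\big)\Big),
\]
where $\operatorname{opt}$ is $\min$ at Eve's vertices and $\max$ at Adam's.
The functions $g_N$ increase with $N$, and as degrees are finite, their limit $g$ satisfies this equation everywhere.
If some $g(v)$ were finite, Eve would ensure $\mp\leq-1/k$ from $v$ by taking minimizing edges.
So $g=\infty$, and we can choose $n_{k+1}=N>n_k$ with $g_N\geq n_k$ on $E_{n_k}$.
At heights in $[n_k,n_{k+1})$, Adam takes a maximizing edge for $g_N$.

Consider a consistent play starting at height $<n_k$.
It reaches $E_{n_k}$ within $n_k$ steps, hence with sum at least $-n_k$.
From there until $g_N$ first vanishes, each edge satisfies $w+1/k\geq g_N(v)-g_N(v')$.
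So the play has a prefix of average at least $-1/k$ which ends at height $\geq n_k$.
This holds for all large $k$, so $\mp\geq0$.
\end{proof}

Lemmas~\ref{lem:reduction}, \ref{lem:eve} and~\ref{lem:adam} complete the proof of Theorem~\ref{thm:bounded}.

\subparagraph*{Two games requiring infinite memory}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Both games use positive integers $K_i\leq i$, non-decreasing and tending to infinity, and positive integers $u_i$ with $u_{i+1}=4^{K_i}u_i$; in particular $K_i\leq u_i$.
Round $i\geq1$ leads from a vertex $s_i$ to a vertex $s_{i+1}$.
Eve first chooses $j_i\in\{1,\dots,K_i\}$, by walking along a path $s_i=e_1,\dots,e_{K_i}$ and leaving it at $e_{j_i}$ by an edge to a new vertex of Adam.
These edges have weight $0$.
Adam then chooses $x_i\in\{0,1\}$; we write $r_i=j_i+x_i$.
On the path that follows, the sum rises monotonically by
\[
a_i=2^{j_i}u_i+\lfloor x_iu_i/j_i\rfloor,
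\]
and then falls monotonically by $a_i+2^{r_i}u_{i+1}$.

For (b), take $K_i=i$ and $u_1=1$, and realise rises and falls by edges of weights $1$ and $-1$.
Every ray visits $s_i$ for all large $i$, so no two rays are disjoint.

For (a), take $u_1$ such that $b\geq64$ from $u_1$ on, and let $K_i$ be the largest $K\leq i$ such that $b\geq64^K$ from $u_i$ on.
Put $s_i$ in layer $u_i$, joining the root to $s_1$ by a path with weights $0$.
Let $\ell_i=\lfloor u_i/K_i\rfloor$, and subdivide Eve's path so that the $e_j$ are $2\ell_i+1$ layers apart.
Each rise and each fall takes $\ell_i$ edges, with integer weights as equal as possible.
After the fall, both choices of Adam join a common path with weights $0$ leading to $s_{i+1}$.
All falls end by layer $4u_i\leq u_{i+1}$.
A layer has at most one vertex on Eve's path, one on the common path and two others.
Since $\ell_i\geq u_i/(2K_i)$, the weights in round $i$ have absolute value at most $8K_i8^{K_i}\leq64^{K_i}$, as required.

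We analyse both games together, for $i\geq2$.
The sum on arrival at $s_i$ is $-\sum_{m<i}2^{r_m}u_{m+1}$.
The terms with $m<i-1$ contribute $O(2^{K_{i-1}}u_{i-1})=o(u_i)$.
So the greatest sum in round $i$, reached at the end of the rise, is at most
\[
\big(2^{j_i}-2^{r_{i-1}}+x_i/j_i\big)u_i, \tag{1}
\]
and differs from this bound by $o(u_i)$.
The round starts at time $u_i$ in (a), and at time $(2^{r_{i-1}}+o(1))u_i\geq u_i$ in (b).
In both games, the rise ends at time $O(2^{\max(j_i,r_{i-1})}u_i)$.

Let Eve play $j_1=1$ and $j_i=\min(r_{i-1},K_i)$.
Then $(j_i)$ is non-decreasing, and if it is bounded then $x_i=0$ for large $i$.
In either case $x_i/j_i\to0$.
By~(1), the averages in round $i$ are at most $x_i/j_i$, so Eve ensures $\mp\leq0$.

Conversely, the same estimates show that in any play with $\mp\leq0$:
\begin{description}
\item[(i)] $j_i\leq r_{i-1}$ for all large $i$;
\item[(ii)] for each $j$, only finitely many rounds have $j_i=r_{i-1}=j$ and $x_i=1$.
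\end{description}
Suppose that a strategy with $M$ states ensures $\mp\leq0$.
After a consistent path ending at some $s_i$, let Adam play $0$ forever.
By (i), Eve's choices are eventually non-increasing, hence eventually constant; call this constant the \emph{limit} of the path.
There are at most $M$ distinct limits.
Indeed, among $M+1$ such continuations, two are in the same state at any given late $s_i$, and so make the same choice there.

Now let Adam play $0$ until, in a round following one of these zeros, Eve repeats her previous choice and this choice is the limit of the path so far.
He then plays $1$, and starts over.
Some limit $j$ occurs infinitely often in this process, contradicting (ii).
\end{proof}

\begin{remark}
For bounded weights on rooted graphs that are not balanced, the two conditions of Theorem~\ref{thm:bounded} remain necessary by Lemmas~\ref{lem:cycles} and~\ref{lem:comb}, but are not sufficient by Theorem~\ref{thm:sharp}(b).
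We do not know an exact condition in that case.
\end{remark}

\end{document}
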